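# Exact Limits of Universal Anomaly Detection in Independent Stationary Ergodic Data Streams

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider a fixed number $S$ of independent real-valued data streams whose laws are unknown and are assumed only to be stationary and ergodic. For every finite decision problem about which streams share a law, we determine the asymptotic risks that can be guaranteed by tests that always stop. These are exactly the risks achievable in a game in which only a dendrogram of the streams is observed. For detecting anomalous streams with a common law, the solution is explicit. Asymptotic false alarm probability $\alpha$ and detection probability $\beta$ can be guaranteed together if and only if $\alpha\ge\beta\alpha^*$, where $\alpha^*$ is the supremum of a conditional binomial probability. If every single stream is a candidate anomaly, then $\alpha^*=1$. If the candidates are all pairs of streams, then $\alpha^*=2/3$ for $S=5$, and $\alpha^*$ tends to about $0.324$ as $S$ grows. A normalized max-min kernel test comes arbitrarily close to this limit. We also show that universal exponential consistency is impossible when exactly one of $S\ge3$ streams is anomalous. The converses already hold for binary stationary codings of i.i.d. sequences.**

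## I. Introduction

In universal anomaly detection, most of $S$ data streams follow an unknown law $p$, and a few may follow another unknown law $q$. The task is to find the latter, or to report that there are none. The samples in each stream are usually taken to be independent and identically distributed (i.i.d.). Sensor and traffic data, however, have memory, and its length is as unknown as $p$ and $q$. We ask what can be guaranteed when each stream is only stationary and ergodic.

For i.i.d. streams over a finite alphabet, fixed sample size (FSS) and sequential tests were developed in [9], [10], and optimal sequential error exponents were found in [6]. The maximum mean discrepancy (MMD) of [7] was used in [21] to handle arbitrary distributions. Sreenivasan and Bhashyam [17] gave sequential tests based on a max-min MMD statistic. They studied exponential consistency when there is exactly one anomaly, and consistency when the number of anomalies lies between $0$ and $A$. Further MMD-based tests appear in [19], [20].

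For stationary ergodic streams, consistent procedures exist for the three-sample problem [16] and for clustering with a known number of clusters [8]. On the other hand, following Ornstein and Weiss [13], Ryabko [14] proved that no two-sample test is consistent, even for B-processes. Conditions for uniform testing of a single process are given in [15]. These results decide whether the error can tend to zero. To our knowledge, the best achievable errors have not been determined when it cannot.

We determine them for every finite decision problem about which streams have equal laws, among tests that always stop (Theorem 1). An optimal test hashes each stream to a binary string and keeps only the order in which the strings branch apart. For anomalies with a common law, we obtain the exact tradeoff between false alarm and detection in closed form (Theorem 2). Its converse also covers tests that need not stop when there is no anomaly. A normalized version of the statistic in [17] approaches this tradeoff (Theorem 3). Finally, when exactly one stream is anomalous, no rate of decay of the error in terms of the expected delay is universal (Theorem 4).

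Several of our tools come from elsewhere. Slowly switching processes underlie [14], and Baire category is used for testing in [5]. Randomly shifted Gaussian projections are standard in hashing [4]. Ramsey's theorem is used in [12] to make algorithms order-invariant. We use its tree version [11], with branching patterns like those in [2]. The ratio that defines $\alpha^*$ has the form of the splitting probabilities of random trees [1].

## II. Problem Statement

There are $S\ge2$ independent streams $X_i=(X_{i1},X_{i2},\dots)$, $i\in\mathscr S=\{1,\dots,S\}$. Stream $i$ has a stationary ergodic law $p_i$ on $\mathbb R^{\mathbb N}$. The *pattern* of $\mathbf p=(p_1,\dots,p_S)$ is the partition $\pi(\mathbf p)$ of $\mathscr S$ into blocks of streams with equal laws. The partition with one block is denoted by $\pi_0$.

A *test* consists of a stopping time $N$ and a decision $\delta$ in a finite set $\mathscr D$. It may use independent randomization. FSS tests are a special case, as are tests that look at only some of the streams at each time. A test *always stops* if $N<\infty$ almost surely for every $\mathbf p$. Any test with a time-out has this property.

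A decision problem is given by a loss $\ell(\pi,a)\in[0,1]$ for each partition $\pi$ and each $a\in\mathscr D$. Patterns that are excluded by assumption are given loss zero. A sequence of tests, indexed by $k$, *achieves* the risk vector $r=(r(\pi))_\pi$ if
$$\limsup_{k\to\infty}\mathbb E_{\mathbf p}\,\ell(\pi(\mathbf p),\delta_k)\le r(\pi(\mathbf p))\quad\text{for every }\mathbf p. \tag{1}$$
Universal consistency is the case $r=0$.

In the *anomaly problem*, $\mathscr A$ is a nonempty family of nonempty proper subsets of $\mathscr S$, no two of which are complementary. Under hypothesis $I\in\mathscr A$, the streams in $I$ have law $q$ and the others have law $p\ne q$. Under the null hypothesis, all streams have law $p$. We write $\mathbb P_I$ and $\mathbb P_0$ for the corresponding probabilities. The decision lies in $\mathscr A\cup\{\varnothing\}$, and an *alarm* is the event $\{N<\infty,\ \delta\ne\varnothing\}$. For given $p$ and $q$, the largest error probability over the hypotheses is $P_{\max}$. The case of at most $A<S/2$ anomalies in [17] corresponds to $\mathscr A=\{I:1\le|I|\le A\}$.

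Our converses use only *binary B-processes*. These are the processes $X_t=f(\theta^t\omega)$, where $\omega=(\omega_t)_{t\in\mathbb Z}$ is i.i.d. uniform on $[0,1]$, $\theta$ is the shift, and $f$ is measurable with values in $\{0,1\}$. They are stationary and ergodic.

To compare streams, we apply the MMD to windows of all lengths. Let $\phi_m$ be the unit-norm feature map of the Gaussian kernel $e^{-\|x-y\|^2}$ on $\mathbb R^m$. In the direct sum $\mathscr H$ of the feature spaces, define
$$\mu(p)=\Big(2^{-m/2}\,\mathbb E_p\,\phi_m(X_1,\dots,X_m)\Big)_{m\ge1}.$$
Gaussian kernels are characteristic [7], so $\mu$ is injective.

The estimate $\hat\mu_i$ from $n$ samples of stream $i$ replaces the $m$th expectation by the average over the $n-m+1$ windows, and by zero if $m>n$. Thus $\|\hat\mu_i\|\le1$. The mean ergodic theorem in each coordinate, together with dominated convergence, gives
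$$\mathbb E\|\hat\mu_i-\mu(p_i)\|^2\to0. \tag{2}$$

## III. Proposed Tests and Their Optimality

A *dendrogram* is a sequence of $S$ partitions of $\mathscr S$ that starts at $\pi_0$ and splits one block in two at each step.

Distinct binary strings $w_1,\dots,w_S$, all infinite or all of one length, define a dendrogram $c(w)$ as follows. Call a word $u$ *branching* if each of $u0$ and $u1$ is a prefix of some $w_i$. There are $S-1$ branching words. Take them in order of length, breaking ties lexicographically. Each word $u$ in turn splits the block $\{i:u\text{ is a prefix of }w_i\}$ according to the next digit.

Let $(b_j)$ be an orthonormal basis of $\mathscr H$, and let $(\gamma_j)$ be independent standard normal variables. Put $G(y)=\sum_j\gamma_j\langle y,b_j\rangle$, with $G(y)=0$ if the series diverges. Let $U,\xi_1,\dots,\xi_S$ be further independent variables, uniform on $[0,1]$. Let $W_i$ be the binary expansion of
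$$Y_i=G(\hat\mu_i)+U+\xi_i/n\pmod 1. \tag{3}$$
Given the data, $(G(\hat\mu_i))_i$ is a centered Gaussian vector with covariances $\langle\hat\mu_i,\hat\mu_j\rangle$, so it can be generated from kernel evaluations.

A *rule* $\rho(a\mid c)$ assigns a distribution on $\mathscr D$ to each dendrogram $c$. The test DEND$(\rho,n)$ takes $n$ samples from each stream and draws its decision from $\rho(\cdot\mid c(W))$.

### A. General decision problems

Let $\mathscr Q_\pi$ be the set of laws of $c(W)$, where $W_1,\dots,W_S$ range over all random infinite binary strings with the following two properties.

1. They are independent, have atomless laws, and are identically distributed within each block of $\pi$.
2. There are distinct words $u_B$, $B\in\pi$, of a common length $h\ge0$, such that $W_i$ starts with $u_B$ whenever $i\in B$.

This definition involves neither processes nor sample sizes. Every law in $\mathscr Q_\pi$ is supported on dendrograms that contain $\pi$.

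*Theorem 1:* For any finite decision problem and any risk vector $r$, the following are equivalent.

(i) Some sequence of tests that always stop achieves $r$.

(ii) Some sequence of tests that always stop satisfies (1) for all tuples of binary B-processes.

(iii) There is a rule $\rho$ such that
$$\sum_{c,a}Q(c)\,\rho(a\mid c)\,\ell(\pi,a)\le r(\pi)\quad\text{for all }\pi\text{ and all }Q\in\mathscr Q_\pi. \tag{4}$$

When (4) holds, the tests DEND$(\rho,n)$ achieve $r$ as $n\to\infty$.

*Proof:* Given in Section VI-B. ∎

Under criterion (1), therefore, a test that always stops gains nothing from the sizes of the distances between streams or from a data-dependent stopping time.

*Corollary 1:* The following hold among tests that always stop.

(a) Suppose the pattern is known to lie in a family $\mathscr P$. It can be identified with universal consistency if and only if no member of $\mathscr P$ strictly refines another.

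(b) For testing $\pi_0$ against a family $\mathscr P$ of other patterns, the least asymptotic false alarm probability compatible with detection probability tending to one is
$$\sup_{Q\in\mathscr Q_{\pi_0}}Q(c\text{ contains a member of }\mathscr P).$$

(c) Suppose that between $0$ and $A<S/2$ streams are anomalous, and that their laws may differ from one another. The largest asymptotic probability of correct identification that can be guaranteed is $1/(A+1)$.

*Proof:* Given in Section VI-C. ∎

### B. Anomalies with a common law

Define
$$\alpha^*=\sup_{0<x<1}\frac{\sum_{I\in\mathscr A}\left[x^{|I|}(1-x)^{S-|I|}+x^{S-|I|}(1-x)^{|I|}\right]}{1-x^S-(1-x)^S}. \tag{5}$$
If each stream tosses a coin with bias $x$, the ratio is the probability that the outcomes separate a candidate set from its complement, given that they are not all equal. In particular, $0<\alpha^*\le1$.

The test SPLIT$(n)$ finds the first digit at which the strings $W_i$ are not unanimous. It declares $I$ if this digit separates $I\in\mathscr A$ from its complement, and declares $\varnothing$ otherwise.

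*Theorem 2:* (a) For every $n$ and every common law of the streams, SPLIT$(n)$ satisfies $\mathbb P_0[\text{alarm}]\le\alpha^*$. For all distinct stationary ergodic $p,q$ and all $I\in\mathscr A$, it satisfies $\mathbb P_I[\delta=I]\to1$.

(b) Consider a sequence of tests that stop almost surely under every non-null hypothesis. Suppose that, for all distinct binary B-processes $p,q$ and all $I\in\mathscr A$,
$$\limsup_k\mathbb P_0[\text{alarm}]\le\alpha,\qquad\liminf_k\mathbb P_I[\text{alarm}]\ge\beta.$$
Then $\alpha\ge\beta\alpha^*$.

*Proof:* Given in Section VI-D. ∎

Keeping each alarm of SPLIT$(n)$ with probability $\beta$ gives equality in (b). Hence, among the tests in (b),
$$\min_{\text{test sequences}}\ \sup_{p\ne q}\ \limsup_k P_{\max}=\frac{\alpha^*}{1+\alpha^*}. \tag{6}$$

The converse rests on the following picture. An ergodic law can hold each stream in one of two regimes for the whole duration of a test, which imitates the coin tosses. If all streams fall in the same regime, two finer regimes inside it provide another attempt. This accounts for the conditioning in (5).

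For $S=2$ we have $\alpha^*=1$, which sharpens the impossibility result of [14] to $\beta\le\alpha$. We also have $\alpha^*=1$ when $0\le|I|\le A$, as is seen by letting $x\to0$. The consistency studied in [17] is then replaced by an error floor of exactly $1/2$.

A deterministic test can approach $\alpha^*$. Let $\Gamma_n(I)$ be the smallest distance $\|\hat\mu_i-\hat\mu_j\|$ with $i\in I$ and $j\notin I$. Let $\Delta_n(I)$ be the largest such distance with $i,j$ on the same side of this split. The test MAXMIN$(R,n)$ declares $I\in\mathscr A$ if
$$\Gamma_n(I)>R\,\Delta_n(I), \tag{7}$$
and declares $\varnothing$ if there is no such $I$.

For $R\ge1$, a set satisfying (7) is the unique maximizer of $\Gamma_n$ in $\mathscr A$, since every other split separates some pair that lies on one side of $I$. Thus this is the max-min rule of [17], with a threshold set by the spread within the two groups.

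*Theorem 3:* Let $R>49S$. For every $n$ and every common law of the streams, MAXMIN$(R,n)$ satisfies
$$\mathbb P_0[\text{alarm}]\le\frac{\alpha^*}{1-7\sqrt{S/R}}.$$
For all distinct stationary ergodic $p,q$ and all $I\in\mathscr A$, we have $\mathbb P_I[\delta\ne I]\to0$. The decay is exponential in $n$ if $p$ and $q$ are i.i.d.

*Proof:* Given in Section VI-E. ∎

When exactly one stream is anomalous, Theorem 2(a) gives universal consistency. No rate can accompany it.

*Theorem 4:* Let $S\ge3$, and let the hypotheses be $\{1\},\dots,\{S\}$, with no null hypothesis. Let $\eta:[0,\infty]\to[0,1]$ be continuous and nonincreasing, with $\eta(\infty)=0$. Suppose a sequence of tests has $P_{\max}\to0$ for every pair of distinct binary B-processes. Then, for some such pair,
$$P_{\max}>\eta\big(\mathbb E_{\{1\}}[N]\big)\quad\text{for infinitely many }k.$$

*Proof:* Given in Section VI-F. ∎

The choice $\eta(t)=1/(1+t)$ rules out universal exponential consistency.

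*Remark 1:* B-processes cannot be replaced in Theorem 2(b) by processes that are strongly mixing in Rosenblatt's sense. Suppose all candidates have fewer than $S/2$ elements. Run SPLIT$(n)$ independently on $J$ segments separated by gaps of length $n$, and raise an alarm only if all runs declare the same set. Under a strongly mixing null, the decisions are asymptotically independent [3]. By symmetry, each run declares a given set with probability at most $1/S$. The limiting false alarm probability is therefore at most $S^{1-J}$.

This improvement is not uniform in the null law. The proof of Theorem 2 shows that, for every $\varepsilon>0$ and all large $k$, test $k$ in part (b) has false alarm probability at least $\beta\alpha^*-\varepsilon$ on some binary Markov chain of finite order.

## IV. Numerical Results

The table lists exact values of (5) and (6). We write $z=x/(1-x)+(1-x)/x$, which ranges over $[2,\infty)$.

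| Candidate sets | $S$ | Ratio in (5) | $\alpha^*$ | Error floor (6) |
|---|---|---|---|---|
| All single streams | 3 | $1$ | $1$ | $1/2$ |
| All pairs | 5 | $2/(z+1)$ | $2/3$ | $2/5$ |
| All pairs | 6 | $15z/(6z^2+15z+8)$ | $15/31$ | $15/46$ |
| All pairs | 7 | $3(z-1)/(z+1)^2$ | $3/8$ | $3/11$ |
| All triples | 7 | $5/(z+1)^2$ | $5/9$ | $5/14$ |
| One given triple | 6 | $2/(6z^2+15z+8)$ | $1/31$ | $1/32$ |

Adding typical streams does not remove the floor. If all sets of a fixed size $L\ge2$ are candidates, the Poisson limit with $x=\lambda/S$ gives
$$\lim_{S\to\infty}\alpha^*=\max_{\lambda>0}\frac{\lambda^L}{L!\,(e^\lambda-1)}.$$
This is about $0.324$ for $L=2$ and $0.237$ for $L=3$.

Structure does lower the floor, because for candidates of one size $\alpha^*$ is proportional to $|\mathscr A|$. If the anomaly occupies three adjacent sensors in a ring of $S$, then $\alpha^*\approx1.42/S^2$ for large $S$.

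The last row of the table compares three replicates with three others. A two-sided permutation test on whole streams cannot give a p-value below $1/10$, whereas SPLIT has level $1/31$. A related gap between independence and exchangeability is studied in [18].

## V. Summary and Future Work

For independent stationary ergodic streams, we reduced the asymptotic risks of tests that always stop to a game on dendrograms. For anomalies with a common law, we found the exact tradeoff $\alpha\ge\beta\alpha^*$ and a test that attains it. We do not know whether Theorem 1 remains true for general losses when a test may run forever on excluded patterns. It would also be useful to find the corresponding game for Gaussian streams with unknown spectra, to which our converse does not apply.

## VI. Appendix

### A. Preliminaries

Call a measurable function $f:[0,1]^{\mathbb Z}\to\{0,1\}$ a *code*, and let $p_f$ be the law of its B-process. With codes that agree almost everywhere identified, $d(f,g)=\mathbb P[f\ne g]$ is a complete metric. All balls below are open and nonempty. We use three facts.

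**(F1)** On binary streams, $\mathbb P_{\mathbf p}[N<\infty,\delta=a]$ and $\mathbb E_{\mathbf p}[N]$ are lower semicontinuous in $\mathbf p$ under weak convergence. Indeed, they are sums of the probabilities $\mathbb P_{\mathbf p}[N=n,\delta=a]$ and $\mathbb P_{\mathbf p}[N>n]$, respectively, and each of these is a polynomial in finitely many word probabilities. The map $f\mapsto p_f$ is weakly continuous, so both quantities are also lower semicontinuous in the codes.

**(F2)** Both quantities make sense for nonergodic laws, and they are affine in each $p_i$. Thus, if each $p_i$ is a finite mixture, we may compute them by choosing a component independently for each stream.

**(F3)** Any finite list of balls can be shrunk to balls such that codes from different balls have different laws. This holds because $\mathbb P[f=1]$ is continuous in $f$ and takes an interval of values on each ball.

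*Lemma 1:* Let $f_1,\dots,f_m$ be codes and let $(x_1,\dots,x_m)$ be a probability vector. There are codes $g_n$ such that $p_{g_n}\to\sum_jx_jp_{f_j}$ weakly and
$$d(g_n,g)\to\sum_jx_j\,d(f_j,g)\quad\text{for every code }g.$$
In particular, a ball that contains all the $f_j$ contains $g_n$ for large $n$.

*Proof:* The variable $V_n=(\max_{n<t\le2n}\omega_t)^n$ is uniform on $[0,1]$. Divide $[0,1]$ into intervals of lengths $x_j$, and let $s_n$ be the index of the interval containing $V_n$. Set $g_n(\omega)=f_{s_n(\omega)}(\omega)$.

Every event $E$ can be approximated by events that depend on finitely many coordinates. Hence $\mathbb P[E,\ s_n=j]\to x_j\mathbb P[E]$. Taking $E=\{f_j\ne g\}$ proves the claim about distances.

Two consecutive windows have the same maximum unless the maximum over their union lies at an endpoint. Therefore $\mathbb P[s_n\circ\theta\ne s_n]\le2/(n+1)$. Except with probability $2T/(n+1)$, the first $T$ outputs of $g_n$ are those of $f_j$ with $j=s_n(\omega)$. Taking $E$ to specify the first $T$ outputs of $f_j$ proves the weak convergence. ∎

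*Lemma 2:* Let $F_k$ be lower semicontinuous functions on a finite product of balls, with $\limsup_kF_k\le r$ at every point. For each $\varepsilon>0$, there are a product of sub-balls and an index $k_0$ such that $F_k\le r+\varepsilon$ on this product for all $k\ge k_0$.

*Proof:* The sets $\bigcap_{k\ge k_0}\{F_k\le r+\varepsilon\}$, $k_0\ge1$, are relatively closed and cover an open subset of a complete metric space. By the Baire category theorem, one of them has an interior point. ∎

We also need a standard encoding of dendrograms. An *orientation* $o$ of a dendrogram $c$ marks one of the two parts created at each split. Define $v_i(c,o)\in\{0,1\}^{S-1}$ to have $j$th digit $1$ exactly when $i$ belongs to the part marked at split $j$. These $S$ words are distinct, and their dendrogram is $c$.

### B. Proof of Theorem 1

The implication (i) ⇒ (ii) is immediate.

**Proof that (iii) ⇒ (i).** Fix $\mathbf p$ with pattern $\pi$, and let $p_B$ be the law on block $B$. The points
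$$y_B=G(\mu(p_B))+U\pmod1$$
are almost surely distinct and not dyadic rationals. Hence their expansions have distinct prefixes $u_B$ of some common length, determined by $(G,U)$.

Given the data, $G(\hat\mu_i)-G(\mu(p_i))$ is centered normal with variance $\|\hat\mu_i-\mu(p_i)\|^2$. By (2), $Y_i\to y_B$ in probability for $i\in B$. Let $E_n$ be the event that $W_i$ starts with $u_B$ for every $B$ and every $i\in B$. Then $\mathbb P[E_n]\to1$.

Given $(G,U)$, the strings $W_i$ are independent, atomless and identically distributed within blocks. The event $E_n$ imposes a separate condition on each string, and the same condition within a block. These properties therefore survive conditioning on $E_n$, and the conditional law of $c(W)$ lies in $\mathscr Q_\pi$. By (4), the risk is at most $r(\pi)+\mathbb P[E_n^c]$.

**Proof that (ii) ⇒ (iii).** Let $T_m$ be the set of binary words of length at most $m$. A map $e:T_m\to T_M$ is a *strong embedding* if words of equal length have images of equal length, and $e(ub)$ starts with $e(u)b$ for all $u\in T_{m-1}$ and $b\in\{0,1\}$. Such a map is injective and preserves prefixes. We use the following finite form of Milliken's theorem [11].

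> For all $s\le m'$ and $K$, there is an $M$ with this property. For every coloring of the strong embeddings $T_s\to T_M$ with $K$ colors, there is a strong embedding $e:T_{m'}\to T_M$ such that all the maps $e\circ e'$, with $e':T_s\to T_{m'}$ a strong embedding, have the same color.

The set of rules is compact, and each constraint in (4) is continuous in $\rho$. It therefore suffices to satisfy any finite list of these constraints up to an arbitrarily small error.

Fix such a list and $\varepsilon>0$, and fix random strings that realize each listed $Q$. Choose $m\ge S$ larger than all their prefix lengths $h$. Take $m$ so large that, for each listed $Q$, the $S$ strings truncated to $m$ digits are distinct with probability at least $1-\varepsilon$. Put $m'=2^m-1$. Take $M$ from Milliken's theorem with $s=S-1$ and
$$K=(\lfloor1/\varepsilon\rfloor+1)^{|\mathscr D|\,2^{S(S-1)}}.$$

*Step 1: a tree of processes.* We construct nested balls $O_u$, $u\in T_M$, one level at a time. At each level, start with every word holding its parent's ball. The root starts with any ball. Shrink the balls of this level as in (F3).

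Next, go through all partitions $\pi$ and all assignments of distinct words $u_B$ of this level to the blocks of $\pi$. Every point of $\prod_BO_{u_B}$ defines a tuple of laws with pattern $\pi$. By (ii), (F1) and Lemma 2, we can shrink these balls so that the risk is at most $r(\pi)+\varepsilon$ on their product for all large $k$. Later shrinking preserves this bound.

There are finitely many steps, so one index $k$ works for all of them. Fix this $k$, and choose a code $f_u\in O_u$ for each $u$. Let $\psi(a\mid u_1,\dots,u_S)$ be the probability that test $k$ decides $a$ when stream $i$ has law $p_{f_{u_i}}$. Since the test always stops, this is a distribution on $\mathscr D$.

Let $Z_1,\dots,Z_S$ be independent random words in $T_M$ that are identically distributed within the blocks of $\pi$. Suppose that $Z_i$ starts with $u_B$ for $i\in B$, where the $u_B$ are distinct words of one length. We claim that
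$$\mathbb E\sum_a\psi(a\mid Z_1,\dots,Z_S)\,\ell(\pi,a)\le r(\pi)+\varepsilon. \tag{8}$$
By (F2), the left side is the expected loss when the streams in each block $B$ follow a common mixture of laws with codes in $O_{u_B}$. By Lemma 1, this mixture is a weak limit of laws with codes in $O_{u_B}$. The bound holds along the approximating sequence, and (F1) gives (8).

*Step 2: a homogeneous subtree.* Color each strong embedding $\tilde e:T_{S-1}\to T_M$ by the table of numbers
$$\big\lfloor\psi(a\mid\tilde e(v_1),\dots,\tilde e(v_S))/\varepsilon\big\rfloor,\qquad a\in\mathscr D,\quad v_1,\dots,v_S\in\{0,1\}^{S-1}.$$
There are at most $K$ colors. Let $e:T_{m'}\to T_M$ be given by Milliken's theorem. Fix any strong embedding $e_0:T_{S-1}\to T_{m'}$, and define the rule
$$\rho(a\mid c)=2^{-(S-1)}\sum_o\psi\Big(a\ \Big|\ \big(e(e_0(v_i(c,o)))\big)_{i\in\mathscr S}\Big), \tag{9}$$
where $o$ ranges over the orientations of $c$.

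*Step 3: removing everything except the dendrogram.* Index $m'$ digit positions by the words $t\in T_{m-1}$, ordered by length and then lexicographically. For $\sigma\in\{0,1\}^{T_{m-1}}$ and $w\in\{0,1\}^m$, define $z^\sigma(w)\in\{0,1\}^{m'}$ by
$$z^\sigma(w)_t=\begin{cases}b\oplus\sigma_t,&\text{if }tb\text{ is a prefix of }w\text{ for some }b\in\{0,1\},\\0,&\text{if }t\text{ is not a prefix of }w.\end{cases}$$
If $w\ne w'$, then $z^\sigma(w)$ and $z^\sigma(w')$ first differ at the position indexed by the longest common prefix of $w$ and $w'$.

Take distinct $w_1,\dots,w_S\in\{0,1\}^m$, and put $z_i=z^\sigma(w_i)$. The positions of first difference among the $z_i$ are exactly those indexed by the branching words of $w$. Number these positions $j_1<\dots<j_{S-1}$, and put $j_S=m'+1$. Restricted to $j_1,\dots,j_{S-1}$, the word $z_i$ equals $v_i=v_i(c(w),o)$ for some orientation $o$. When $\sigma$ is uniform, so is $o$.

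There is a strong embedding $e':T_{S-1}\to T_{m'}$ with $e'(v_i)=z_i$ for all $i$. To construct it, map the prefix of $v_i$ of length $l$ to the prefix of $z_i$ of length $j_{l+1}-1$. This is well defined, because two of the $z_i$ that agree at $j_1,\dots,j_l$ cannot differ before $j_{l+1}$. For each remaining word $ub$, let $e'(ub)$ be $e'(u)b$ padded with zeros to the required length.

The embeddings $e\circ e'$ and $e\circ e_0$ have the same color. Averaging over uniform $\sigma$ and using (9), we get
$$\Big|\mathbb E_\sigma\,\psi\big(a\mid(e(z^\sigma(w_i)))_{i\in\mathscr S}\big)-\rho(a\mid c(w))\Big|\le\varepsilon. \tag{10}$$

*Step 4: the risk of $\rho$.* Take a listed $Q\in\mathscr Q_\pi$. Let $W_i'$ be its strings truncated to $m$ digits, and put $Z_i=e(z^\sigma(W_i'))$.

The first $2^h-1$ digits of $z^\sigma(w)$ depend only on the first $h$ digits of $w$, and they determine those digits. Hence, for each fixed $\sigma$, the words $Z_i$ satisfy the conditions of (8). Average (8) over $\sigma$, and apply (10) on the event that the $W_i'$ are distinct. This gives
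$$\sum_{c,a}Q(c)\,\rho(a\mid c)\,\ell(\pi,a)\le r(\pi)+(|\mathscr D|+2)\varepsilon.$$
Since $\varepsilon$ and the finite list were arbitrary, (iii) follows. ∎

### C. Proof of Corollary 1

Every dendrogram $c$ that contains $\pi$ has positive probability under some $Q\in\mathscr Q_\pi$. To see this, let $W_i$ start with the first $|\pi|-1$ digits of $v_i(c,o)$ and continue with fair coin tosses. Thus a rule has risk zero at $\pi$ if and only if it incurs no loss on any dendrogram containing $\pi$.

For (a), risk zero on $\mathscr P$ is therefore possible exactly when no dendrogram contains two members of $\mathscr P$. This is the stated condition on refinement.

For (b), the rule must raise an alarm on every dendrogram that contains a member of $\mathscr P$. The best rule raises no other alarm.

For (c), the blocks of size at least $S-A$ that occur in a dendrogram are nested, so there are at most $A+1$ of them. Choose one uniformly and declare its complement. If the dendrogram contains the true pattern, this succeeds with probability at least $1/(A+1)$.

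For the converse in (c), let $\tau$ be a uniformly random ordering of $\mathscr S$. Let $c_\tau$ be the dendrogram that splits off $\tau(1),\tau(2),\dots$ in turn. Fix $l\le A$ and condition on $\tau(1),\dots,\tau(l)$. Let $\pi$ consist of these singletons and the remaining block.

The conditional law of $c_\tau$ is a limit of laws in $\mathscr Q_\pi$. Indeed, for $j\le l$, give stream $\tau(j)$ the prefix of length $l$ whose only $1$ is in position $j$. Give the other streams the prefix $0^l$. Continue all strings with independent Bernoulli$(x)$ digits, and let $x\to0$.

A rule that guarantees success probability $s$ therefore outputs $\{\tau(1),\dots,\tau(l)\}$ on input $c_\tau$ with probability at least $s$. These events are disjoint for $l=0,\dots,A$, so $s\le1/(A+1)$. ∎

### D. Proof of Theorem 2

(a) Under the null hypothesis, the strings $W_i$ are i.i.d. given $(G,U)$. We argue under this conditioning. For a word $u$, let $E_u$ be the event that all strings start with $u$ and their next digits are not all equal. These events are disjoint, and an alarm requires one of them.

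Given that all strings start with $u$, their next digits are i.i.d. Bernoulli$(x_u)$ for some $x_u$. So the probability of an alarm given $E_u$ is the ratio in (5) at $x_u$, which is at most $\alpha^*$. Summing over $u$ proves the false alarm bound.

Under hypothesis $I$, the test declares $I$ on the event $E_n$ of Section VI-B, and the probability of this event tends to one.

(b) Let $F_k(f)$ be the alarm probability of test $k$ when all streams have law $p_f$. Define
$$t^*=\inf_{\text{balls }O}\ \liminf_{k\to\infty}\ \sup_{f\in O}F_k(f).$$
By (F1) and Lemma 2, we have $t^*\le\alpha$.

Fix $x\in(0,1)$. Let $a(x)$ be the numerator in (5), and put $b(x)=x^S+(1-x)^S$. Fix a ball $O$ and $\varepsilon>0$. By (F3), choose balls $O_1,O_2\subset O$ with no law in common.

For $(f_1,f_2)\in O_1\times O_2$, consider the probability of stopping with decision $\varnothing$ under hypothesis $I$. Maximize it over $I\in\mathscr A$ and over the two ways of assigning $p_{f_1},p_{f_2}$ to $p,q$. This maximum is lower semicontinuous, and its upper limit in $k$ is at most $1-\beta$. The tests stop almost surely under these hypotheses. By Lemma 2, after shrinking $O_1$ and $O_2$, all the corresponding alarm probabilities are at least $\beta-\varepsilon$ on $O_1\times O_2$ for all large $k$.

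For each large $k$, the definition of $t^*$ provides codes $f_j\in O_j$ with $F_k(f_j)\ge t^*-\varepsilon$ for $j=1,2$. Give every stream the law $xp_{f_1}+(1-x)p_{f_2}$, and choose components as in (F2). With probability $a(x)$, the result is a non-null hypothesis. With probability $b(x)$, all streams receive the same component. The alarm probability is therefore at least
$$a(x)(\beta-\varepsilon)+b(x)(t^*-\varepsilon).$$

By Lemma 1, this mixture is a weak limit of laws with codes in $O$. By (F1), $\sup_OF_k$ satisfies the same lower bound. Since $O$ and $\varepsilon$ were arbitrary,
$$t^*\ge a(x)\beta+b(x)t^*.$$
Solving for $t^*$ and taking the supremum over $x$ gives $\alpha\ge t^*\ge\beta\alpha^*$.

Finally, each $p_f$ is the weak limit of its finite-order Markov approximations. So (F1) and $t^*\ge\beta\alpha^*$ give the last claim of Remark 1. ∎

### E. Proof of Theorem 3

Consider SPLIT$(n)$ with the terms $\xi_i/n$ removed from (3), and with no alarm if all strings coincide. The proof of Theorem 2(a) still bounds its false alarm probability by $\alpha^*$. It suffices to show that, for any data on which MAXMIN declares $I$, this test declares $I$ with probability at least $1-7\sqrt{S/R}$.

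Fix such data and choose representatives $i_1\in I$ and $i_2\notin I$. Put $D=\|\hat\mu_{i_1}-\hat\mu_{i_2}\|\in(0,2]$. By (7), $\Delta_n(I)<D/R$. Choose $t=2^{-h}$, with $h\ge0$ an integer, such that
$$\tfrac14D\sqrt{S/R}<t\le\tfrac12D\sqrt{S/R}.$$

Modulo one, the difference $Y_{i_1}-Y_{i_2}$ has a wrapped normal density bounded by $1+1/(D\sqrt{2\pi})\le2.5/D$. The two representatives therefore share their first $h$ digits with probability at most $5t/D$.

A uniformly shifted grid of mesh $t$ separates two points at distance $s$ with probability at most $s/t$. The expected distance between the projections of a stream and of its representative is at most $\Delta_n(I)$. So each stream differs from its representative within the first $h$ digits with probability at most $D/(Rt)$.

If none of these events occurs, the first non-unanimous digit separates $I$ from its complement. The failure probability is at most
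$$\frac{5t}{D}+\frac{SD}{Rt}\le7\sqrt{S/R}.$$
This proves the false alarm bound.

Under hypothesis $I$, inequality (7) holds whenever
$$\|\hat\mu_i-\mu(p_i)\|<\frac{\|\mu(p)-\mu(q)\|}{2R+2}\quad\text{for all }i.$$
By (2), the error probability tends to zero.

Changing one sample alters at most $m$ windows of length $m$. It therefore changes the $m$th window average by at most $2m/(n-m+1)\le2m^2/n$ in norm. Hence $\hat\mu_i$ changes by at most $C/n$, where $C^2=4\sum_m2^{-m}m^4$. For i.i.d. streams, McDiarmid's bounded differences inequality and (2) give exponential decay. ∎

### F. Proof of Theorem 4

Suppose the conclusion fails. Let stream 1 have law $q$ and let the other streams have law $p$. For test $k$, put
$$e_k(p,q)=\mathbb P[N<\infty,\ \delta\ne\{1\}],\qquad\nu_k(p,q)=\mathbb E[N].$$
For every pair of distinct binary B-processes, $e_k\le\eta(\nu_k)$ for all large $k$.

By (F1), the function $e_k-\eta(\nu_k)$ is lower semicontinuous, and so is the indicator that it is positive. Apply (F3), and then Lemma 2 to this indicator. We obtain balls $O_1,O_2$ and an index $k_0$ such that
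$$e_k(p,q)\le\eta(\nu_k(p,q))\quad\text{for all }k\ge k_0, \tag{11}$$
whenever $p$ and $q$ have codes in $O_1$ and $O_2$. By lower semicontinuity, (11) also holds at weak limits of such pairs.

Let $f$ and $g$ be the centers of the two balls. Let $u$ and $v$ be the i.i.d. Bernoulli$(1/3)$ and Bernoulli$(2/3)$ laws. Choose $x\in(0,1/2)$ with $2x$ smaller than both radii. By Lemma 1, (11) holds at
$$p'=(1-2x)p_f+xu+xv,\qquad q'=(1-2x)p_g+xu+xv.$$

With probability $x^S$, stream 2 receives the component $v$ and all other streams receive $u$. By (F2),
$$e_k(p',q')\ge x^S\,\mathbb P_{\{2\}}[\delta=\{2\}],\qquad\nu_k(p',q')\ge x^S\,\mathbb E_{\{2\}}[N],$$
where the right sides refer to the pair $(u,v)$. By consistency, the first lower bound tends to $x^S$.

On the first $n$ samples, the likelihood ratio between hypotheses $\{2\}$ and $\{1\}$ for this pair is at most $4^n$. Hence, for each fixed $n$,
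$$\mathbb P_{\{2\}}[N\le n]\le(1+4^n)P_{\max}\to0.$$
It follows that $\nu_k(p',q')\to\infty$. The right side of (11) then tends to zero while the left side does not, which is a contradiction. ∎
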